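\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,mathtools,amsthm,booktabs,adjustbox}
\usepackage{algorithm,algorithmic,float}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\tr}{\operatorname{tr}}

\title{\LARGE\bfseries NBCMH: Query-Optimal Norm-Ball\\Clipped Matrix Hedge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online eigenvector learning, a learner plays unit vectors against a sequence of $n\times n$ loss matrices and competes with the best fixed vector. When the adversary can react to earlier plays, the best known algorithms with $\tO(\sqrt T)$ regret spend $\tO(\min\{T^{1/4},n\})$ matrix--vector products in each of the $T$ rounds. We determine the optimal cost, up to logarithmic factors, for every dimension, every horizon, and every regret target $R$ above the statistical limit. It is $1+\min\{\sqrt{T/R},\,n/T\}$ products per round on average, and $1+\min\{\sqrt{T/R},\,(n/R)^{1/3}\}$ if the budget applies to each round separately. Both rates are attained by NBCMH (\textbf{N}orm-\textbf{B}all \textbf{C}lipped \textbf{M}atrix \textbf{H}edge), which holds its state in a spectral-norm ball by shrinking a matrix-valued learning rate. In particular, polylogarithmically many products per round suffice on average once $T\ge n$. The matching lower bounds hold even when the best vector has zero loss. They follow from an exact determinant identity for adaptive queries to a singular Wishart matrix.
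\end{abstract}

\section{Introduction}
\label{sec:intro}
Online eigenvector learning is the matrix analogue of prediction with expert advice. It underlies online variance minimization, online PCA, and multiplicative-weights methods for semidefinite programming~\cite{tsuda,wk,arorakale}. In round $t$ the learner plays a unit vector $w_t\in\R^n$, the adversary chooses a symmetric matrix $0\preceq L_t\preceq I$, and the learner pays $\ell_t=w_t^\top L_tw_t$. With $S_t:=L_1+\dots+L_t$, performance is measured by
\begin{equation}
\Reg_T:=\sum_{t=1}^T\ell_t-L^\star,\qquad L^\star:=\lambda_{\min}(S_T).
\end{equation}
The version with gains $G_t$ corresponds to $L_t=I-G_t$.

The statistical side of this problem is understood: Matrix Hedge has regret $\cO(\sqrt{L^\star\log n}+\log n)$~\cite{wk}. However, it diagonalizes a matrix in every round. Hazan, Kale, and Warmuth~\cite{hkw} asked whether a round could instead cost $\cO(n^2)$, the price of a few matrix--vector products. Garber, Hazan, and Ma~\cite{ghm} used one eigenvector computation per round, with regret $\tO(\sqrt{nT})$. Allen-Zhu and Li~\cite{azl} obtained $\tO(\sqrt T)$ regret with $\tO(\min\{T^{1/4},n\})$ products per round. Carmon, Duchi, Sidford, and Tian~\cite{cdst} reached the optimal $\cO(\sqrt{T\log n})$ with $\tO(T^{1/4})$ products. Here $\tO$ hides powers of $\log(nT)$.

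\begin{table}[tbp]
\centering
\caption{Matrix--vector products per round for $\tO(\sqrt T)$ regret, with logarithmic factors omitted.}
\label{tab:comparison}
\small
\renewcommand{\arraystretch}{1.2}
\begin{adjustbox}{max width=\textwidth}
\begin{tabular}{lccc}
\toprule
Method & Adaptive adversary & Average over rounds & Worst round\\
\midrule
\textbf{NBCMH (Theorem~\ref{thm:upper})} & $\checkmark$ & $1+\min\{T^{1/4},\,n/T\}$ & $1+\min\{T^{1/4},\,n^{1/3}T^{-1/6}\}$\\
\textbf{Lower bound (Theorem~\ref{thm:lower})} & $\checkmark$ & $1+\min\{T^{1/4},\,n/T\}$ & $1+\min\{T^{1/4},\,n^{1/3}T^{-1/6}\}$\\
Matrix Hedge~\cite{wk} & $\checkmark$ & $n$ & $n$\\
Compressed leader~\cite{azl} & $\checkmark$ & $\min\{T^{1/4},n\}$ & $\min\{T^{1/4},n\}$\\
Rank-one sketch~\cite{cdst} & $\checkmark$ & $T^{1/4}$ & $T^{1/4}$\\
Linear-memory PCA~\cite{linmem} & $\times$ & $1$ & $1$\\
\bottomrule
\end{tabular}
\end{adjustbox}
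\end{table}

The guarantees of~\cite{azl,cdst} allow an \emph{adaptive} adversary, whose $L_t$ depends on $w_1,\dots,w_{t-1}$. This is the model needed when the learner is one player in a game, as in the semidefinite programming solver of~\cite{cdst}. For loss sequences fixed in advance, it was recently shown that one product per round gives regret $\cO(\sqrt{T\log n\log T})$~\cite{linmem}. Garber~\cite{garber} had observed that adaptivity defeats Oja's one-product update, but that observation concerns a single algorithm. The first question is therefore:
\begin{quote}
\textit{Does an adaptive adversary force every learner to pay about $T^{1/4}$ products per round?}
\end{quote}

The bounds in~\cite{azl,cdst} also never improve as the horizon grows, because each round starts a new iterative computation. Reusing earlier work is not straightforward. Reading $S_t$ takes $n$ products, and the matrix can move by as much as the entire regret budget within $\sqrt T$ rounds. The second question is:
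\begin{quote}
\textit{How much work can be shared between rounds, and what is the optimal cost as a function of the dimension, the horizon, and the regret?}
\end{quote}

We answer both questions up to logarithmic factors; see Table~\ref{tab:comparison}. Our starting point is the NBCLT method of Pan, Yang, and Yang~\cite{nbclt} for distributed training. It clips an accumulated variable whenever that variable leaves a norm ball, implements spectral clipping by a polynomial, and charges the inexactness to an additive residual budget. We apply this design to the exponent of Matrix Hedge, with the following results.
\begin{itemize}
\item NBCMH clips by rescaling, and needs only $\cO(n\log T)$ rank-one clips on any loss sequence. It attains the small-loss regret of Matrix Hedge, up to a constant and with high probability, using $\tO(T+n)$ products in total.
\item With a cap on the number of clips per round, the same algorithm attains regret $R$ with $\tO(1+\min\{\sqrt{T/R},(n/R)^{1/3}\})$ products in every round.
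\item We prove matching lower bounds for both kinds of budget. To our knowledge they are the first for this problem that cover all randomized learners. The closest earlier bounds are offline. Simchowitz, El Alaoui, and Recht~\cite{sar} treat leading eigenspaces when the dimension is polynomially large, and Braverman, Hazan, Simchowitz, and Woodworth~\cite{bhsw} treat one eigenvalue of a Wishart matrix. We build on the conditioning argument of~\cite{bhsw} to handle many directions when the dimension is only proportional to the number of queries.
\end{itemize}

\section{Preliminaries: Matrix Weights under a Norm Budget}
\label{sec:prelim}
Matrix Hedge uses weights proportional to $e^{-\eta S_t}$, and regret $R$ calls for $\eta\approx1/R$. Applying a matrix exponential to a vector takes a number of products that grows like the square root of the norm of the exponent. Since $\|\eta S_t\|$ can reach $T/R$, a round costs about $\sqrt{T/R}$ products. This section explains informally how we keep the exponent small.

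\subsection{A Diagonal Example}
Let $L_t=\operatorname{diag}(0,1,\dots,1)$ in every round, written in a basis unknown to the learner. All but one eigenvalue of $\eta S_t$ grows at rate $\eta$. Suppose that we subtract the excess whenever an eigenvalue leaves a ball of radius $K$, as Euclidean projection does. Then every direction needs attention again after about $K/\eta$ rounds, for a total of about $n\eta T/K$ rank-one corrections.

Suppose instead that we divide the learning rate of the offending direction by four. This shrinks both its current value and all its future increments. Each direction is now clipped only $\cO(\log T)$ times.

\subsection{Clipping by Congruence}
Smaller learning rates usually weaken a regret bound. We avoid this by encoding the regret bound as a sign condition. Define the slack matrix and the scaled state
\begin{equation}
\label{eq:state}
M:=R\,I+\sum_{s\le t}(L_s-\ell_sI),\qquad N:=P^\top MP,
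\end{equation}
where $P$ is invertible and $PP^\top$ acts as a matrix-valued learning rate. Then
\begin{equation}
\label{eq:sign}
\Phi(N):=\tr e^{-N}\le1
\quad\Longrightarrow\quad N\succeq0
\quad\Longleftrightarrow\quad M\succeq0
\quad\Longleftrightarrow\quad \Reg_t\le R .
\end{equation}
This holds for every invertible $P$. Large eigenvalues of $N$ contribute almost nothing to $\Phi$, so they can be scaled down almost for free.

Potential-based forecasters~\cite{cbl} and separate learning rates for separate experts~\cite{gsv} are standard in the commutative setting. Rank-one rescaling goes back to Shor's space dilation~\cite{shor}, and Dunagan and Harvey~\cite{dh} used it to build preconditioners for a fixed linear system. Here the matrix keeps changing adversarially, and a single count of rescalings must cover the whole game.

\section{NBCMH Framework}
\label{sec:framework}
The inputs are the horizon $T$, a regret target $R$, a failure probability $\delta$, and a cap $b\in\{1,2,\dots\}\cup\{\infty\}$ on the number of norm tests per round. We set
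\begin{equation}
\label{eq:params}
\begin{gathered}
h:=\log\frac{4n}{\delta},\qquad \eta:=\frac{6h}{R},\qquad J:=n\log_2(2T^2),\qquad
\xi:=\frac{\delta e^{-5h}}{4(T+J)},\\
K:=\Big\lceil8\log\frac{30nT}{\xi}\Big\rceil,\qquad
\bar K:=2K+\eta\min\{T,\,J/b\}.
\end{gathered}
\end{equation}
Here $K$ is the clipping radius and $\xi$ is the residual allowed per call. We will show that $J$ bounds the number of clips. The larger radius $\bar K$ leaves room for drift while clips are delayed by the cap.

\subsection{Update Design}
\paragraph{Clipping oracle.}
A short power iteration tests whether $N$ has left the ball. If so, the iteration returns a unit vector $z$ concentrated on large eigenvalues, and we replace $P$ by $P(I-\frac12zz^\top)$. The vector $z$ may mix many eigenvectors, so no eigengap is needed.

\paragraph{Prediction oracle.}
The first-order change of $\Phi$ vanishes in expectation if $\E[w_tw_t^\top]$ is proportional to
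\begin{equation}
\label{eq:sigma}
\Sigma:=Pe^{-N}P^\top .
\end{equation}
For $a>0$ and $\zeta\in(0,1/2]$, the function $e^{-x}$ has a uniform $\zeta$-approximation on $[0,a]$ of degree $\cO(\sqrt{\max\{a,\log(1/\zeta)\}\log(1/\zeta)})$~\cite[Theorem~4.1]{sv}. We may therefore fix a polynomial $p$ with
\begin{equation}
\label{eq:poly}
\max_{0\le x\le\bar K}|p(x)-e^{-x/2}|\le e^{-K/8},\qquad \deg p=\cO\big(\sqrt{\bar KK}\big).
\end{equation}
For Gaussian $g$, the vector $Pp(N)g$ has covariance close to $\Sigma$, but normalizing it introduces a bias. We correct the bias by selecting among several such vectors with the Poisson race of~\cite{mtm,leg}.

\subsection{The Algorithm}
In Algorithm~\ref{alg:main}, $N$ always denotes $P^\top MP$ for the current $P$ and $M$. Neither $M$ nor $N$ has to be formed. By~\eqref{eq:state}, a product with $N$ costs one product with the running sum of the losses.

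\begin{algorithm}[H]
\caption{NBCMH}
\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $T,R,\delta,b$, with the parameters~\eqref{eq:params} and the polynomial~\eqref{eq:poly}.
\STATE \textbf{Initialize:} $M\leftarrow R\,I$ and $P\leftarrow\sqrt\eta\,I$.
\FOR{$t=1,\dots,T$}
  \FOR{at most $b$ tests}
    \STATE Draw $y_0$ uniformly from the unit sphere and compute $y_i=N^iy_0$ for $i\le2K$.
    \STATE \textbf{Test:} if $\|y_K\|\le K\|y_{K-1}\|$, declare the test negative and leave this loop.
    \STATE \textbf{Clip:} $z\leftarrow y_{2K}/\|y_{2K}\|$ and $P\leftarrow P(I-\frac12zz^\top)$.
  \ENDFOR
  \STATE Draw independent $g_i\sim\mathcal N(0,I)$ and compute $x_i=Pp(N)g_i$ for $i\le2K^2$.
  \STATE Draw the first $2K^2$ arrival times $\tau_1<\tau_2<\cdots$ of a unit-rate Poisson process.
  \STATE \textbf{Play} $w_t=x_i/\|x_i\|$ for the $i$ maximizing $\|x_i\|^2/\tau_i$ (any unit vector if all $x_i=0$).
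  \STATE \textbf{Update:} $\ell_t\leftarrow w_t^\top L_tw_t$ and $M\leftarrow M+L_t-\ell_tI$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Regret and Query Guarantees}
\label{sec:guarantees}
We work in exact real arithmetic with $n\ge2$. For matrices, $\|\cdot\|$ is the spectral norm, $\|\cdot\|_*$ is the nuclear norm, and $\langle A,B\rangle=\tr(A^\top B)$.

\begin{assumption}[Bounded losses]\label{as:loss}
Each $L_t$ is symmetric and $0\preceq L_t\preceq I$.
\end{assumption}

\begin{assumption}[Adaptive adversary]\label{as:adv}
The matrix $L_t$ may depend on $w_1,\dots,w_{t-1}$. It is chosen independently of the randomness that the learner draws in round $t$.
\end{assumption}

\begin{assumption}[Matrix--vector access]\label{as:query}
The learner sees the losses only through queries. A query specifies a vector $v$ and coefficients $c_s$ for the rounds already played, and returns $\sum_sc_sL_sv$. Memory and other computation are unrestricted.
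\end{assumption}

Assumption~\ref{as:adv} is the model of~\cite{azl,cdst}. NBCMH queries only the running sum and the latest loss, while the lower bound allows arbitrary coefficients.

\subsection{Guarantee for NBCMH}

\begin{theorem}[Regret and query cost of NBCMH]
\label{thm:upper}
Let Assumptions~\ref{as:loss}--\ref{as:query} hold. Fix $\delta\in(0,1/2]$, a loss bound $\bar L\in[0,T]$, and a target $R$ with
\begin{equation}
\label{eq:range}
12\sqrt{h\bar L}+48h\le R\le T,\qquad h=\log(4n/\delta).
\end{equation}
For every cap $b$, Algorithm~\ref{alg:main} satisfies
\[
\Prob\big(\Reg_T>R\ \text{ and }\ L^\star\le\bar L\big)\le\delta .
\]
With $H:=\log(nT/\delta)$, the following bounds hold on every run.
\begin{enumerate}
\item[(i)] If $b=\infty$, the total number of queries is $\cO(H^3T+H^2n)$.
\item[(ii)] If $b=\lceil H^2(n/R)^{1/3}\rceil$, each round uses $\cO\big(H^3(1+(n/R)^{1/3})\big)$ queries.
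\item[(iii)] If $b=1$, each round uses $\cO\big(H^3\sqrt{T/R}\big)$ queries.
\end{enumerate}
\end{theorem}

The choice $\bar L=T$ is always valid and gives regret $\cO(\sqrt{T\log(n/\delta)})$. Part~(iii) recovers the polynomial rate of~\cite{cdst}; parts~(i) and~(ii) are the improvements. For dense inputs, a query and the accompanying work on $P$ take $\cO(n^2)$ operations. Hence for $T\ge n$, part~(i) gives small-loss regret against adaptive adversaries in $\tO(n^2)$ amortized time per round, without fast matrix multiplication. The proof is in Appendix~\ref{app:upper}.

\subsection{Effect of Inexact Clipping and Prediction}
Both oracles are polynomial approximations. Following the approach of~\cite{nbclt}, we bound a residual for each call and add the residuals along the run.

\begin{proposition}[Single-call residuals]
\label{prop:res}
In the setting of Theorem~\ref{thm:upper}, consider a state with $\Phi(N)\le1$.
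\begin{enumerate}
\item[(a)] If a clip changes $N$ to $N'$, then $\Phi(N')\le\Phi(N)+\xi$.
\item[(b)] If $\|N\|\le\bar K$, then a vector $w$ played from this state satisfies
$\big\|(\tr\Sigma)\,\E[ww^\top]-\Sigma\big\|_*\le\xi$.
\end{enumerate}
\end{proposition}

There are at most $T+J$ such calls. The residuals decay exponentially in $K$, which is why a logarithmic radius is enough.

\subsection{Matching Lower Bounds}

\begin{theorem}[Lower bound with a zero-loss comparator]
\label{thm:lower}
Let $R\ge1$, and let $q,B$ be positive integers with
\[
6\cdot10^6\,Rq^2\le B\le\min\Big\{T,\ \frac{n}{100q}\Big\}.
\]
Consider any randomized learner that obeys Assumption~\ref{as:query} and makes at most $qB$ queries in the first $B$ rounds. There is an adversary obeying Assumptions~\ref{as:loss} and~\ref{as:adv} for which $L^\star=0$ always and $\Prob(\Reg_T>R)\ge3/4$.
\end{theorem}

The adversary fixes a matrix with a $B$-dimensional kernel and adds a penalty on the span of the earlier plays. A successful learner must therefore keep finding new kernel directions. Appendix~\ref{app:lower} shows that the queries cannot reveal enough of them.

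To combine the two theorems, call a learner \emph{successful} if $\Prob(\Reg_T>R\text{ and }L^\star\le\bar L)\le1/3$ against every adversary. Let $q_{\rm avg}$ be the least integer $q\ge1$ for which some successful learner makes at most $qT$ queries in total. Let $q_{\max}$ be the least integer $q\ge1$ for which some successful learner makes at most $q$ queries in each round.

\begin{corollary}[Matrix--vector complexity]
\label{cor:main}
Suppose that~\eqref{eq:range} holds with $\delta=1/3$. Up to factors between $\Omega(1)$ and $\cO(\log^3(nT))$,
\[
q_{\rm avg}\ \text{ equals }\ 1+\min\Big\{\sqrt{\frac TR},\ \frac nT\Big\},
\qquad
q_{\max}\ \text{ equals }\ 1+\min\Big\{\sqrt{\frac TR},\ \Big(\frac nR\Big)^{1/3}\Big\}.
\]
\end{corollary}

Take $R$ of order $\sqrt T$ and ignore logarithms. The $T^{1/4}$ cost of~\cite{azl,cdst} is optimal for $T\le n^{4/5}$. At that horizon both complexities reach their maximum $n^{1/5}$, and then they decrease. The average cost becomes polylogarithmic at $T=n$, and the worst-round cost does so at $T=n^2$. For $\bar L=0$ and logarithmic regret, the worst-round cost stays at $n^{1/3}$ for all $T\ge n^{2/3}$.

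\section*{AI Use Statement}
This paper, including its proofs, was written by an AI system.

\begin{thebibliography}{99}
\small
\bibitem{azl} Z.~Allen-Zhu and Y.~Li. Follow the compressed leader: Faster online learning of eigenvectors and faster MMWU. \emph{ICML}, 2017.
\bibitem{arorakale} S.~Arora and S.~Kale. A combinatorial, primal-dual approach to semidefinite programs. \emph{STOC}, 2007.
\bibitem{bhsw} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth. The gradient complexity of linear regression. \emph{COLT}, 2020.
\bibitem{cdst} Y.~Carmon, J.~C.~Duchi, A.~Sidford, and K.~Tian. A rank-1 sketch for matrix multiplicative weights. \emph{COLT}, 2019.
\bibitem{cbl} N.~Cesa-Bianchi and G.~Lugosi. Potential-based algorithms in on-line prediction and game theory. \emph{Machine Learning}, 51, 2003.
\bibitem{ds} K.~R.~Davidson and S.~J.~Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.
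\bibitem{dh} J.~Dunagan and N.~J.~A.~Harvey. Iteratively constructing preconditioners via the conjugate gradient method. \emph{STOC}, 2007.
\bibitem{gsv} P.~Gaillard, G.~Stoltz, and T.~van Erven. A second-order bound with excess losses. \emph{COLT}, 2014.
\bibitem{garber} D.~Garber. From Oja's algorithm to the multiplicative weights update method with applications. arXiv:2310.15559, 2023.
\bibitem{ghm} D.~Garber, E.~Hazan, and T.~Ma. Online learning of eigenvectors. \emph{ICML}, 2015.
\bibitem{hkw} E.~Hazan, S.~Kale, and M.~K.~Warmuth. On-line variance minimization in $O(n^2)$ per trial? \emph{COLT} (open problem), 2010.
\bibitem{leg} C.~T.~Li and A.~El Gamal. Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64, 2018.
\bibitem{mtm} C.~J.~Maddison, D.~Tarlow, and T.~Minka. A* sampling. \emph{NeurIPS}, 2014.
\bibitem{linmem} \emph{Nearly optimal online PCA with linear memory}. arXiv:2612.21107, 2026.
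\bibitem{nbclt} L.~Pan, S.~Yang, and J.~Yang. NBCLT: Parameter-agnostic norm-ball clipped local training. arXiv:2610.17913, 2026.
\bibitem{sv} S.~Sachdeva and N.~K.~Vishnoi. Faster algorithms via approximation theory. \emph{Foundations and Trends in Theoretical Computer Science}, 9, 2014.
\bibitem{shor} N.~Z.~Shor. Utilization of the operation of space dilatation in the minimization of convex functions. \emph{Cybernetics}, 6, 1970.
\bibitem{sar} M.~Simchowitz, A.~El Alaoui, and B.~Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
\bibitem{tsuda} K.~Tsuda, G.~R\"atsch, and M.~K.~Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. \emph{JMLR}, 6, 2005.
\bibitem{wk} M.~K.~Warmuth and D.~Kuzmin. Online variance minimization. \emph{Machine Learning}, 87, 2012.
\end{thebibliography}

\clearpage
\appendix
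\numberwithin{theorem}{section}
\numberwithin{equation}{section}

\section{Upper-bound analysis}
\label{app:upper}

\subsection{Notation and preliminaries}
Put $\zeta:=e^{-K/8}$. From~\eqref{eq:params} and~\eqref{eq:range},
\begin{equation}
\label{eq:basic}
\eta\le\tfrac18,\qquad 4\eta^2\bar L\le h,\qquad 30nT\zeta\le\xi\le1,\qquad 6h\le K=\cO(H),\qquad J=\cO(nH).
\end{equation}

\paragraph{Clips.}
A clip replaces $P$ by $P\Gamma$ and $N$ by $\Gamma N\Gamma$, where $\Gamma=I-\frac12zz^\top$ satisfies $\frac12I\preceq\Gamma\preceq I$. It keeps $P$ invertible and increases neither $\|P\|$ nor $\|N\|$.

\paragraph{Updates.}
An update adds $L_t-\ell_tI$ to $M$, and this matrix has norm at most $1$. Since $R\le T$, at all times
\begin{equation}
\label{eq:crude}
\|P\|^2\le\eta,\qquad \|M\|\le2T,\qquad \|N\|\le T .
\end{equation}
Each update increases $\|N\|$ by at most $\eta$. Initially $N=6hI$.

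\subsection{Auxiliary lemmas}
We say that a test \emph{errs} if it is negative although $\|N\|>2K$.

\begin{lemma}[Power iteration]
\label{lem:power}
Given the state, a test errs with probability at most $\xi$. If the test is positive, then $z=Ny$ for some $y$ with $\|y\|\le1$, and the component of $z$ on the eigenvalues of $N$ in $(-K/2,K/2)$ has norm at most $2^{-K}$.
\end{lemma}
\begin{proof}
We have $\|y_i\|^2=\langle y_{i-1},y_{i+1}\rangle\le\|y_{i-1}\|\|y_{i+1}\|$. So either $y_i=0$ for all $i\ge1$, or the ratios $\|y_i\|/\|y_{i-1}\|$ are positive and nondecreasing. In both cases a negative test implies $\|y_K\|\le K^K$.

Suppose $\|N\|>2K$, and let $u$ be a unit eigenvector for an eigenvalue of largest modulus. Then $\|y_K\|\ge(2K)^K|\langle u,y_0\rangle|$, so an error requires $|\langle u,y_0\rangle|\le2^{-K}$. A uniform unit vector satisfies $\Prob(|\langle u,y_0\rangle|\le r)\le r\sqrt n$, and $2^{-K}\sqrt n\le\xi$.

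After a positive test, $\|y_i\|>K\|y_{i-1}\|$ for all $i\ge K$. Take $y=y_{2K-1}/\|y_{2K}\|$. The component of $y_{2K}$ on the stated eigenvalues has norm at most $(K/2)^K\|y_K\|\le2^{-K}\|y_{2K}\|$.
\end{proof}

\begin{lemma}[Number of clips]
\label{lem:count}
Every run contains at most $J$ clips and at most $T+J$ tests.
\end{lemma}
\begin{proof}
Let $C:=\eta P^{-\top}P^{-1}$, which starts at $I$. Since $\Gamma^{-2}=I+3zz^\top$, a clip multiplies $\det C$ by $4$ and adds $3\eta\|P^{-\top}z\|^2$ to $\tr C$. By Lemma~\ref{lem:power},
\[
P^{-\top}z=P^{-\top}Ny=MPy .
\]
By~\eqref{eq:crude}, the trace therefore grows by at most $12\eta^2T^2\le T^2$. After $j$ clips, the arithmetic--geometric mean inequality gives
\[
4^{j/n}=(\det C)^{1/n}\le\frac{\tr C}{n}\le1+\frac jnT^2\le2^{1+j/n}T^2 .
\]
Hence $j\le n\log_2(2T^2)=J$. Each round has at most one negative test, which gives the second claim.
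\end{proof}

\begin{lemma}[One-round potential inequality]
\label{lem:step}
Fix a state and a matrix $0\preceq L\preceq I$. Let $w$ be a random unit vector with $\|(\tr\Sigma)\E[ww^\top]-\Sigma\|_*\le\xi$. Put $\ell=w^\top Lw$ and $N^+=N+P^\top(L-\ell I)P$. Then
\[
\E\big[\Phi(N^+)\,e^{-4\eta^2\ell}\big]\le\Phi(N)+\xi .
\]
\end{lemma}
\begin{proof}
Let $D:=P^\top(L-\ell I)P$ and $s:=\tr\Sigma$. By~\eqref{eq:crude}, $\|D\|\le\eta$ and $s\le\eta\Phi(N)$. Since $PP^\top\preceq\eta I$, and $(a-\ell)^2\le a+\ell$ for $a,\ell\in[0,1]$,
\[
D^2\preceq\eta P^\top(L-\ell I)^2P\preceq\eta P^\top(L+\ell I)P .
\]
Apply the Golden--Thompson inequality $\tr e^{-N-D}\le\tr(e^{-N}e^{-D})$ and the bound $e^{-D}\preceq I-D+D^2$. This gives
\[
\Phi(N^+)\le\Phi(N)-(1-\eta)\langle\Sigma,L\rangle+(1+\eta)s\ell .
\]
The hypothesis on $w$ implies $\langle\Sigma,L\rangle\ge s\,\E\ell-\xi$. Therefore
\begin{equation}
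\label{eq:mean}
\E\Phi(N^+)\le\Phi(N)+2\eta s\,\E\ell+\xi\le\Phi(N)+2\eta^2\Phi(N)\,\E\ell+\xi .
\end{equation}
By Weyl's inequality, $\Phi(N^+)\ge e^{-\eta}\Phi(N)$. Also $e^{-\eta}(1-e^{-x})\ge x/2$ for $0\le x\le1/16$. Taking $x=4\eta^2\ell$ yields
\[
\Phi(N^+)\big(1-e^{-4\eta^2\ell}\big)\ge2\eta^2\Phi(N)\,\ell .
\]
Subtract the expectation of this inequality from~\eqref{eq:mean}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:res}}
\begin{proof}
By~\eqref{eq:sign}, $N\succeq0$.

\paragraph{Step 1: the clipping residual.}
Let $\Pi$ be the spectral projector of $N$ for the eigenvalues at least $K/2$. Put $\tilde z:=\Pi z$ and $\tilde\Gamma:=I-\frac12\tilde z\tilde z^\top$. The matrix $\tilde\Gamma$ commutes with $\Pi$, is the identity on $\ker\Pi$, and satisfies $\frac12I\preceq\tilde\Gamma\preceq I$. Thus $\tilde\Gamma N\tilde\Gamma$ agrees with $N$ on $\ker\Pi$, and its eigenvalues on the range of $\Pi$ are at least $K/8$. Consequently
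\[
\Phi(\tilde\Gamma N\tilde\Gamma)\le\Phi(N)+n\zeta .
\]
Lemma~\ref{lem:power} gives $\|\Gamma-\tilde\Gamma\|\le\|z-\tilde z\|\le2^{-K}\le\zeta$. By~\eqref{eq:crude}, $\|\Gamma N\Gamma-\tilde\Gamma N\tilde\Gamma\|\le2T\zeta\le\frac12$. Weyl's inequality and $\Phi(N)\le1$ now give
\[
\Phi(\Gamma N\Gamma)\le e^{2T\zeta}\big(\Phi(N)+n\zeta\big)\le\Phi(N)+4T\zeta+2n\zeta\le\Phi(N)+\xi .
\]
This proves~(a).

\paragraph{Step 2: the polynomial error.}
Each $x_i$ is a centered Gaussian vector with covariance $\hat\Sigma:=Pp(N)^2P^\top$. Since $0\preceq N\preceq\bar KI$, \eqref{eq:poly} gives $\|p(N)^2-e^{-N}\|\le3\zeta$. Hence
\begin{equation}
\label{eq:hat}
\|\hat\Sigma-\Sigma\|_*\le3\eta n\zeta\le n\zeta,\qquad \tr\hat\Sigma\le\eta+n\zeta\le1 .
\end{equation}
If $\hat\Sigma=0$, the residual in~(b) is at most $2\|\Sigma\|_*\le2n\zeta\le\xi$. Assume from now on that $\hat\Sigma\ne0$.

\paragraph{Step 3: the untruncated race.}
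Let $\mu$ be the law of $x_i$, and let $f(x):=\|x\|^2/\tr\hat\Sigma$, so that $\E_\mu f=1$. Extend $(\tau_i,x_i)$ to an infinite sequence. This is a Poisson process with intensity $d\tau\,\mu(dx)$. By the mapping theorem, the points $(\tau_i/f(x_i),x_i)$ form a Poisson process with intensity $d\tau\,f(x)\mu(dx)$. Let $i^\star$ index its earliest point. Then $\theta:=\tau_{i^\star}/f(x_{i^\star})$ is exponential with mean one, and $x_{i^\star}$ has law $f\mu$. For $w^\star:=x_{i^\star}/\|x_{i^\star}\|$ we obtain
\[
\E[w^\star w^{\star\top}]=\E_\mu\Big[f(x)\frac{xx^\top}{\|x\|^2}\Big]=\frac{\hat\Sigma}{\tr\hat\Sigma}.
\]

\paragraph{Step 4: truncation.}
The algorithm plays $w^\star$ unless $i^\star>2K^2$. In that case $\theta f(x_{i^\star})>\tau_{2K^2}$, so at least one of the events $\tau_{2K^2}\le K^2$, $\theta>K$, and $f(x_{i^\star})>K$ occurs. For the first two,
\[
\Prob(\tau_{2K^2}\le K^2)\le e^{K^2}\E e^{-\tau_{2K^2}}=(e/4)^{K^2}\le\zeta,
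\qquad \Prob(\theta>K)=e^{-K}\le\zeta .
\]
Under $\mu$, the variable $f$ is a convex combination of $\chi^2_1$ variables, so $\E_\mu e^{f/4}\le\sqrt2$ by convexity. Using $f\le8e^{f/8}$,
\[
\Prob(f(x_{i^\star})>K)=\E_\mu\big[f\,\mathbf 1\{f>K\}\big]\le8e^{-K/8}\,\E_\mu e^{f/4}\le12\zeta .
\]
Thus $\Prob(w\ne w^\star)\le14\zeta$, and $\|\E[ww^\top]-\hat\Sigma/\tr\hat\Sigma\|_*\le28\zeta$. Together with~\eqref{eq:hat},
\[
\big\|(\tr\Sigma)\E[ww^\top]-\Sigma\big\|_*
\le|\tr\Sigma-\tr\hat\Sigma|+28\zeta\tr\hat\Sigma+\|\hat\Sigma-\Sigma\|_*
\le2n\zeta+28\zeta\le\xi .
\]
This proves~(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
View the run as a sequence of steps. A step is either a test with its clip, if any, or a play with its update. By Lemma~\ref{lem:count} the number of steps is bounded. For the analysis, stop after the first step at which a test errs or $\Phi(N)$ exceeds $1$. If there is no such step, stop at the end of round $T$. Initially $\Phi(N)=ne^{-6h}\le1$.

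\paragraph{Step 1: the state stays in the ball.}
Consider the play of round $t$, made before the process stops. Let $s\le t$ be the last round with a negative test, and let $s=1$ if there is none. At the play of round $s$ we have $\|N\|\le2K$, either because that test did not err or because the initial norm is $6h\le K$. Each of the rounds $s+1,\dots,t$ made $b$ clips, so $t-s\le\min\{T,J/b\}$ by Lemma~\ref{lem:count}. At the play of round $t$, therefore,
\[
\|N\|\le2K+\eta(t-s)\le\bar K .
\]
Hence Proposition~\ref{prop:res} applies to every clip and every play of the stopped process.

\paragraph{Step 2: accumulate the residuals.}
Let $\Lambda$ be the learner's loss so far, and put $Y:=\Phi(N)e^{-4\eta^2\Lambda}$. A negative test leaves $Y$ unchanged, and a clip increases it by at most $\xi$. For the play of round $t$, condition on the past, on the tests of that round, and on $L_t$. By Assumption~\ref{as:adv} this does not change the law of the $g_i$ and $\tau_i$. Proposition~\ref{prop:res}(b) and Lemma~\ref{lem:step} then bound the conditional expected increase of $Y$ by $\xi$. Summing over the steps,
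\begin{equation}
\label{eq:stop}
\E Y_{\rm stop}\le ne^{-6h}+(T+J)\xi=\frac\delta2\,e^{-5h}.
\end{equation}

\paragraph{Step 3: the regret bound.}
Suppose that $\Reg_T>R$, that $L^\star\le\bar L$, and that no test errs. By~\eqref{eq:sign}, the process stops with $\Phi(N)>1$. Just before its last step we had $M\succeq0$. Since $\lambda_{\min}(S_t)\le L^\star$ for all $t\le T$, the loss at that moment was at most $R+\bar L$. The last step adds at most $1$. By~\eqref{eq:basic} and $\eta R=6h$,
\[
4\eta^2\Lambda\le4\eta^2\bar L+24\eta h+4\eta^2\le h+3h+h ,
\]
so $Y_{\rm stop}>e^{-5h}$. By~\eqref{eq:stop} and Markov's inequality, this has probability at most $\delta/2$. By Lemmas~\ref{lem:power} and~\ref{lem:count}, some test errs with probability at most $(T+J)\xi\le\delta/4$. The regret claim follows.

\paragraph{Step 4: count the queries.}
A test costs $2K=\cO(H)$ queries and an update costs one. Since $\eta=\cO(H/R)$, a play costs
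\[
2K^2\deg p=\cO\big(H^{5/2}\bar K^{1/2}\big)=\cO\Big(H^3+H^3\sqrt{\min\{T,J/b\}/R}\Big).
\]
If $b=\infty$, each play costs $\cO(H^3)$ and all tests together cost $\cO(H(T+J))$. This gives~(i). If $b=\lceil H^2(n/R)^{1/3}\rceil$, the tests of one round cost $\cO(Hb)$, and $J/(bR)=\cO((n/R)^{2/3})$. This gives~(ii). If $b=1$, bounding the minimum by $T$ gives~(iii).
\end{proof}

\section{Lower-bound analysis}
\label{app:lower}

\subsection{Notation and preliminaries}
A \emph{Wishart matrix with $r$ degrees of freedom} on a Euclidean space is $X^\top X$, where $X$ has $r$ independent standard Gaussian rows in that space. It may be singular. Vectors $a_1,a_2,\dots$ are \emph{adaptive queries} to a matrix $G$ if each $a_i$ is a measurable function of $Ga_1,\dots,Ga_{i-1}$. We write $\Pi_U$ for the orthogonal projector onto a subspace $U$.

We use the following bounds~\cite[Theorem~II.13]{ds}. If $X$ is an $m\times d$ standard Gaussian matrix with $m\le d$, then its extreme singular values satisfy, for $u\ge0$,
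\begin{equation}
\label{eq:ds}
\Prob\big(\sigma_1(X)>\sqrt d+\sqrt m+u\big)\le e^{-u^2/2},\qquad
\Prob\big(\sigma_m(X)<\sqrt d-\sqrt m-u\big)\le e^{-u^2/2}.
\end{equation}

\subsection{Auxiliary lemmas}
The first lemma is Bartlett's decomposition along adaptive queries. Its proof is the Schur-complement argument of~\cite{bhsw}.

\begin{lemma}[Adaptive Wishart determinants]
\label{lem:pivot}
Let $G$ be Wishart with $r$ degrees of freedom. Let $a_1,\dots,a_Q$, with $Q\le r$, be adaptive queries to $G$ that are almost surely linearly independent. Then
\[
\frac{\det(a_i^\top Ga_j)_{i,j\le Q}}{\det(a_i^\top a_j)_{i,j\le Q}}
\]
is distributed as a product of independent variables $\chi^2_r,\chi^2_{r-1},\dots,\chi^2_{r-Q+1}$.
\end{lemma}
\begin{proof}
Gram--Schmidt orthonormalization changes neither the ratio nor the information in the responses. We may thus assume that the $a_i$ are orthonormal. The vector $a_1$ is deterministic. Write $G=X^\top X$ and $x:=Xa_1$, so that $a_1^\top Ga_1=\|x\|^2\sim\chi^2_r$. Define
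\[
G':=G-\frac{(Ga_1)(Ga_1)^\top}{a_1^\top Ga_1}=X^\top\Big(I-\frac{xx^\top}{\|x\|^2}\Big)X .
\]
Given $x$, the restriction of $X$ to $a_1^\perp$ is standard Gaussian, and its components along $x$ and orthogonal to $x$ are independent. So $G'$ is Wishart on $a_1^\perp$ with $r-1$ degrees of freedom, and it is independent of $Ga_1=X^\top x$.

Given $Ga_1$, the responses $Ga_i$ and $G'a_i$ determine each other. Hence $a_2,\dots,a_Q$ are adaptive queries to $G'$. The Schur-complement formula gives
\[
\det(a_i^\top Ga_j)_{i,j\le Q}=\|x\|^2\det(a_i^\top G'a_j)_{2\le i,j\le Q},
\]
and induction on $Q$ finishes the proof.
\end{proof}

We now apply this lemma twice to the same queries, once before and once after conditioning on the kernel.

\begin{lemma}[Overlap with the kernel]
\label{lem:overlap}
Let $W$ be Wishart on $\R^d$ with $m=d-B$ degrees of freedom, and let $U:=\ker W$. Let the columns of $V\in\R^{d\times Q}$ be orthonormal adaptive queries to $W$, where $Q\le m-2$. For every query strategy,
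\begin{equation}
\label{eq:identity}
\E\big[-\log\det(I-V^\top\Pi_UV)\big]=\sum_{i=0}^{Q-1}\big(\E\log\chi^2_{d-i}-\E\log\chi^2_{m-i}\big).
\end{equation}
In particular, $\E\tr(V^\top\Pi_UV)\le QB/(m-Q-1)$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:pivot}, $\det(V^\top WV)$ is almost surely positive, and
\begin{equation}
\label{eq:first}
\E\log\det(V^\top WV)=\sum_{i=0}^{Q-1}\E\log\chi^2_{m-i}.
\end{equation}

We claim that, given $U$, the restriction of $W$ to $U^\perp$ is Wishart with $d$ degrees of freedom. To see this, draw a uniform $m$-dimensional subspace of $\R^d$, place such a Wishart matrix on it, and extend it by zero. The resulting law is orthogonally invariant, as is the law of $W=X^\top X$. In both cases the nonzero eigenvalues are distributed as those of $XX^\top$. Orthogonally invariant laws with the same eigenvalue distribution coincide, which proves the claim.

Condition on $U$ and put $a_i:=(I-\Pi_U)v_i$, where $v_i$ is the $i$th column of $V$. Since $Wa_i=Wv_i$, the $a_i$ are adaptive queries to this restriction. They are linearly independent because $(a_i^\top Wa_j)=V^\top WV$ is nonsingular. Their Gram matrix is $I-V^\top\Pi_UV$. A second use of Lemma~\ref{lem:pivot} gives
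\[
\E\log\frac{\det(V^\top WV)}{\det(I-V^\top\Pi_UV)}=\sum_{i=0}^{Q-1}\E\log\chi^2_{d-i}.
\]
Subtracting~\eqref{eq:first} proves~\eqref{eq:identity}.

For the last claim, $-\log\det(I-Z)\ge\tr Z$ whenever $0\preceq Z\prec I$. With independent $\chi^2$ variables, the $i$th summand in~\eqref{eq:identity} equals
\[
\E\log\Big(1+\frac{\chi^2_B}{\chi^2_{m-i}}\Big)\le\E\frac{\chi^2_B}{\chi^2_{m-i}}=\frac B{m-i-2}\le\frac B{m-Q-1}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Set $d:=100qB\le n$, $m:=d-B$, and $Q:=2qB$. Identify $\R^d$ with the first $d$ coordinates of $\R^n$.

\paragraph{Step 1: the adversary.}
Draw an $m\times d$ standard Gaussian matrix $X$, and let
\[
W:=X^\top X,\qquad U:=\ker W\subset\R^d,\qquad A:=\frac{W}{9d}\oplus I_{n-d}.
\]
Let $F_t$ be the projector onto $\operatorname{span}\{w_1,\dots,w_t\}$, with $F_0=0$. Define
\begin{equation}
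\label{eq:adv}
L_t:=\tfrac12(A+F_{t-1})\quad(t\le B),\qquad L_t:=0\quad(t>B).
\end{equation}
The adversary uses these losses if $\|W\|\le9d$, and zero losses otherwise. Assumptions~\ref{as:loss} and~\ref{as:adv} then hold. Since $\dim U\ge B$, some unit vector in $U$ is orthogonal to $w_1,\dots,w_{B-1}$. Thus $L^\star=0$.

\paragraph{Step 2: the spectral gap.}
We have $\sqrt d-\sqrt m\ge B/(2\sqrt d)$. By~\eqref{eq:ds}, the bounds $\sigma_1(X)\le3\sqrt d$ and $\sigma_m(X)\ge B/(4\sqrt d)$ both hold except with probability
\[
e^{-d/2}+e^{-B/(3200q)}\le\tfrac1{12}.
\]
When they hold, the adversary uses~\eqref{eq:adv}, and on $\R^n$ we have
\begin{equation}
\label{eq:gap}
A\succeq\gamma(I-\Pi_U),\qquad \gamma:=\frac{B^2}{144d^2}=\frac1{1.44\cdot10^6\,q^2}.
\end{equation}

\paragraph{Step 3: what the learner can find.}
Fix the learner's random seed. For every $X$, simulate the first $B$ rounds against~\eqref{eq:adv}. If inadmissible losses cause the learner to break the protocol or its budget, complete the simulation with fixed plays and no further queries. The simulation agrees with the real game whenever $\|W\|\le9d$.

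Each $F_s$ is determined by the learner's own plays. So each query can be answered with one product $Wv$, where $v$ is the $\R^d$-component of the query vector. We also submit the $\R^d$-component of each play as a query. This makes at most $qB+B\le Q$ vectors. Orthonormalize them in order, skip dependent ones, and pad to exactly $Q$ adaptive queries, which form a matrix $V$. Then
\begin{equation}
\label{eq:span}
F_B\preceq VV^\top\oplus I_{n-d},\qquad\text{so}\qquad \tr(\Pi_UF_B)\le\tr(V^\top\Pi_UV).
\end{equation}
Since $m-Q-1\ge96qB$, Lemma~\ref{lem:overlap} bounds the expectation of the right side by $B/48$. By Markov's inequality, $\tr(\Pi_UF_B)\le B/4$ except with probability $1/12$.

\paragraph{Step 4: the loss.}
Let $r_t:=(I-F_{t-1})w_t$. These vectors are orthogonal, have norm at most one, and lie in the range of $F_B$. Hence $\sum_{t\le B}r_tr_t^\top\preceq F_B$. For each $t\le B$,
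\[
1=\|(I-\Pi_U)w_t\|^2+\|\Pi_Uw_t\|^2
\le\|(I-\Pi_U)w_t\|^2+2\|F_{t-1}w_t\|^2+2\|\Pi_Ur_t\|^2 .
\]
Suppose that the events of Steps~2 and~3 both hold. Using~\eqref{eq:adv}, \eqref{eq:gap}, and $\gamma\le1/2$, we get
\begin{align*}
\Reg_T=\sum_{t\le B}\ell_t
&\ge\frac\gamma2\sum_{t\le B}\Big(\|(I-\Pi_U)w_t\|^2+2\|F_{t-1}w_t\|^2\Big)\\
&\ge\frac\gamma2\big(B-2\tr(\Pi_UF_B)\big)
\ge\frac{\gamma B}4=\frac{B}{5.76\cdot10^6\,q^2}>R .
\end{align*}
This has probability at least $5/6$ over $X$ and the seed. By averaging, some fixed $X$ gives probability at least $3/4$ over the seed alone.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:main}}
\begin{proof}
Parts~(i) and~(iii) of Theorem~\ref{thm:upper} bound $q_{\rm avg}$ from above, and parts~(ii) and~(iii) bound $q_{\max}$.

For the lower bounds, let $c>0$ be a small universal constant and let $q\ge1$ be an integer. If $q\le c\min\{\sqrt{T/R},n/T\}$, then Theorem~\ref{thm:lower} applies with $B=T$. It rules out every learner with $qT$ queries in total. If $q\le c\min\{\sqrt{T/R},(n/R)^{1/3}\}$, then it applies with $B=\lceil6\cdot10^6Rq^2\rceil$. It rules out every learner with $q$ queries per round. In both cases $L^\star=0\le\bar L$. Both complexities are at least $1$ by definition, which supplies the additive term.
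\end{proof}

\section{Limitations}
\paragraph{Logarithmic factors.}
The upper and lower bounds differ by $\cO(\log^3(nT))$, and we have not optimized constants. In particular, they do not determine the best regret at long horizons for a learner restricted to exactly one query per round.

\paragraph{Queries and running time.}
Theorem~\ref{thm:lower} concerns matrix--vector access. It is not a time lower bound for algorithms that read matrix entries. For the running-time question of~\cite{hkw}, our bound is amortized, carries logarithmic factors, and requires $T\ge n$. NBCMH stores the dense matrix $P$, so its running time does not fully benefit from sparse losses.

\paragraph{Model and inputs.}
The algorithm is given $T$, $\delta$, and a target $R$ compatible with a bound on $L^\star$. We do not analyze rounding errors. The adversary may not see $w_t$ before choosing $L_t$. This last restriction is necessary for any learner that plays unit vectors, since $L_t=w_tw_t^\top$ forces regret at least $T(1-1/n)$.

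\end{document}
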